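# Discrepancy Minimization with Gaussian Kernels: Sparse Weights and a Logarithmic Worst-Case Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the learning rate of the discrepancy minimization (DM) algorithm of Cortes and Mohri for the squared loss and a Gaussian kernel of fixed width, in fixed dimension $d$. We assume bounded densities on a cube, a bounded density ratio, a nonzero labeling function in the kernel space observed with Gaussian noise, and $m$ labeled and at least $m^2$ unlabeled points. We prove that, with probability tending to one, the excess risk of DM with the best ridge parameter is $(\log 1/D)^{-d+o(1)}$, where $D$ is the minimal empirical discrepancy. We deduce that its worst-case rate is $(\log m)^{-d+o(1)}$. This rate is attained by one fixed distribution serving as both source and target, on which unweighted kernel ridge regression has risk $O((\log m)^d/m)$. On that example DM gives zero weight to all but polylogarithmically many labeled points. The results hold for exact minimizers and for sufficiently late iterates of the smooth approximation algorithm of Cortes and Mohri. We also give a one-dimensional sample bias correction problem, with an unbounded density ratio, on which DM keeps a bounded number of points and is inconsistent.

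*Key words:* learning theory, domain adaptation, discrepancy, lower bounds.

## 1 Introduction

In domain adaptation, the labeled data comes from a source distribution, while predictions are judged under a target distribution for which only unlabeled data is available. Many algorithms for this problem have two stages. They first weight the labeled points, looking only at the inputs, and then train on the weighted sample. If a few points receive most of the weight, the rest of the sample is wasted. Cortes, Mansour, and Mohri [3] showed that importance weighting can fail in this way when the density ratio is unbounded.

The *discrepancy minimization* (DM) algorithm was introduced by Mansour, Mohri, and Rostamizadeh [12] and developed for kernel regression by Cortes and Mohri [4]. It chooses the weights that make source and target hardest to tell apart using the losses of the hypothesis set. The bounds of [4] for kernel ridge regression (KRR) decrease polynomially with the discrepancy, up to a second term that accounts for the labels. When the density ratio is bounded, the minimal discrepancy is polynomially small in the sample size. One may therefore hope that a finer analysis would give DM a polynomial learning rate under label noise.

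Later work has mostly modified the algorithm. Cortes, Mohri, and Muñoz Medina [5] let the weights depend on the hypothesis, and Awasthi, Cortes, and Mohri [1] penalize their Euclidean norm. For the related kernel mean matching method [8], Yu and Szepesvári [18] gave upper bounds that become logarithmic for rough regression functions, because of the approximation error. In our setting there is no approximation error, and unweighted KRR is known to perform well [11, 13]. We are not aware of an earlier determination of the learning rate of DM.

In this paper, we show that no such finer analysis exists for Gaussian kernels, and we identify the true rate. Assume bounded densities on a cube, a bounded density ratio, noisy labels from a nonzero function in the kernel space, and at least $m^2$ unlabeled points. Then the minimal discrepancy $D$ does determine the risk of DM, but through the quantity $(\log 1/D)^{-d}$. In the worst case DM needs $\exp(\epsilon^{-1/d+o(1)})$ labeled points to reach excess risk $\epsilon$, even if source and target coincide. Without reweighting, $\epsilon^{-1-o(1)}$ points suffice.

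Our starting point is that the optimality conditions place the weights on the zero set of an entire function. Counting such zeros is the method by which Polyanskiy and Wu [16] proved the sparsity of the nonparametric maximum likelihood estimator for Gaussian mixtures. Han, Shen, and Wu [7] recently treated that estimator in all dimensions. The closest result to ours is due to Logarajah, Knoblauch, and Sharrock [10]. In dimension one, they bound the number of movable particles at a stationary point of the maximum mean discrepancy in terms of its value. Our points cannot move, so for $d\ge2$ the optimality conditions only confine them to a hypersurface. To count them, we combine an argument from the theory of $\epsilon$-nets [9] with an idea of Donnelly and Fefferman [6] on the local growth of analytic functions.

Section 2 describes the scenario and the algorithm. Section 3 bounds the support of the DM weights and gives upper and lower bounds on the risk. Section 4 derives the worst-case rate and treats Gaussian inputs, sample bias correction, and noise-free labels. The longer proofs are in the appendix.

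## 2 Preliminaries

Throughout, $c,C>0$ are constants that may change from line to line. They may depend on the dimension, the kernel width, and the distributions, and also on the noise level and the labeling function in bounds on the risk. They never depend on the sample, its size, or the parameters $R$ and $p$ below. We write $I=[-1,1]^d$, and $T_k$ for the Chebyshev polynomial of degree $k$.

### 2.1 Learning scenario

Let $K(x,x')=e^{-\gamma|x-x'|^2}$ on $\mathbb R^d$, with $\gamma>0$ fixed. Let $\mathbb H$ be its reproducing kernel Hilbert space and $\Phi(x)=K(x,\cdot)$. For a distribution $\mu$, put $\Sigma_\mu=\mathbb E_\mu[\Phi\otimes\Phi]$, so that $\langle h,\Sigma_\mu h\rangle=\|h\|_\mu^2:=\mathbb E_\mu[h^2]$.

The learner receives $m\ge2$ points $x_1,\dots,x_m$ drawn i.i.d. from the source $Q$, with labels $y_i=f(x_i)+\xi_i$. Here $f\in\mathbb H$ and the $\xi_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ except in Section 4.3. This is the noise model of the experiments in [4, Section 7.3]. The learner also receives an independent sample of $n$ points from the target $P$, with empirical distribution $\widehat P$. Both $P$ and $Q$ have densities, so we may assume that all $m+n$ points are distinct.

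Let $\mathcal Q$ be the set of distributions $q$ on $\{x_1,\dots,x_m\}$. For $\lambda>0$, weighted KRR minimizes $\sum_iq_i(h(x_i)-y_i)^2+\lambda\|h\|_K^2$ and returns
$$h_{q,\lambda}=\sum_i y_i\chi_i,\qquad \chi_i=q_i(\Sigma_q+\lambda)^{-1}\Phi(x_i).$$
Let $Sg=\sum_ig(x_i)\chi_i=g-\lambda(\Sigma_q+\lambda)^{-1}g$. The excess risk given the inputs is
$$\mathcal R(q,\lambda):=\mathbb E_\xi\|h_{q,\lambda}-f\|_P^2=\|Sf-f\|_P^2+\sigma^2\sum_i\|\chi_i\|_P^2.\tag{1}$$
We will study $\inf_\lambda\mathcal R(q,\lambda)$, which allows $\lambda$ to depend on the inputs and on $f$.

### 2.2 Discrepancy

Let $M(q)=\Sigma_{\widehat P}-\Sigma_q$. These operators act on the span of the feature vectors of the sample, and we treat them as matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{(2p)}$ for the spectral, Frobenius and Schatten-$2p$ norms.

For the squared loss and the ball of radius $\Lambda$ in $\mathbb H$, the discrepancy between $\widehat P$ and $q$ is $4\Lambda^2\|M(q)\|$. DM minimizes this quantity over $\mathcal Q$. For $R\ge1$ such that all $m+n$ points lie in $RI$, define
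$$D=\min_{q\in\mathcal Q}\|M(q)\|,\qquad L=R^2+\log(1/D),\qquad \nu=\max_{q\in\mathcal Q}\frac{\|M(q)\|_F^2}{\|M(q)\|^2}.$$
Feature vectors of distinct points are linearly independent, so $0<D\le1$.

**Lemma 1.** *The following hold.*

1. *Each $h\in\mathbb H$ extends to an entire function, and $\sum_j|h_j(z)|^2\le e^{4\gamma|\operatorname{Im}z|^2}$ for any orthonormal family $(h_j)$.*
2. *If a polynomial $\pi$ has degree at most $k\ge2$ in each variable and $|\pi|\le1$ on $I$, then $\|\pi e^{-\gamma|\cdot|^2}\|_K\le e^{Ck\log k}$.*
3. *$\nu\le CL^d$.*
4. *If $\mu$ is supported in $I$ and $\lambda\le1/2$, then $\operatorname{Tr}[\Sigma_\mu(\Sigma_\mu+\lambda)^{-1}]\le C\log^d(1/\lambda)$.*

*Proof.* The functions $e_\alpha(x)=\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;x^\alpha e^{-\gamma x\cdot x}$ form an orthonormal basis of $\mathbb H$ [17]. Item 1 follows from Bessel's inequality and $\sum_\alpha|e_\alpha(z)|^2=e^{4\gamma|\operatorname{Im}z|^2}$. Item 2 follows because the coefficients of $\pi$ are at most $C^k$, as its Chebyshev expansion shows.

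Let $\Pi$ project onto the $e_\alpha$ with $|\alpha|\le\ell$. Its rank is at most $(\ell+1)^d$. The quantity $\|(1-\Pi)\Phi(x)\|_K^2$ is the tail of a Poisson variable of mean $2\gamma|x|^2$, so it is at most $e^{4\gamma|x|^2-\ell}$. For $\ell=\lceil CL\rceil$ we get $\|M(q)(1-\Pi)\|_F\le D\le\|M(q)\|$. Also $\|M(q)\Pi\|_F^2\le(\ell+1)^d\|M(q)\|^2$, which gives item 3. Computed in the same basis, the trace in item 4 is at most $(\ell+1)^d+e^{4\gamma d-\ell}/\lambda$. Take $\ell=\lceil\log(1/\lambda)\rceil$. $\square$

### 2.3 Smooth approximation algorithm

Algorithm 2 of [4] applies Nesterov's method to $G(q)=\frac12\|M(q)\|_{(2p)}^2$, for an integer $p\ge1$. Put $\beta=2p-1$ and $\|q-q'\|_J=\|M(q)-M(q')\|_F$. The matrix gradient is $\Gamma(q)=\|M(q)\|_{(2p)}^{2-2p}M(q)^{2p-1}$. The algorithm starts from $u_0=\operatorname{argmin}_{\mathcal Q}\|M(q)\|_F$ and computes
$$v_t=\operatorname*{argmin}_{q\in\mathcal Q}\ \langle\Gamma(u_t),M(q)\rangle+\tfrac\beta2\|q-u_t\|_J^2,\qquad w_t=\operatorname*{argmin}_{q\in\mathcal Q}\Psi_t(q),\qquad u_{t+1}=\tfrac{2}{t+3}w_t+\tfrac{t+1}{t+3}v_t,$$
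where
$$\Psi_t(q)=\tfrac\beta2\|q-u_0\|_J^2+\sum_{i=0}^t\tfrac{i+1}2\big[G(u_i)+\langle\Gamma(u_i),M(q)-M(u_i)\rangle\big].$$
It returns $v_t$. We assume exact arithmetic and use two results of Nesterov, from [15] and [14, Theorem 2] respectively:
$$\|\Gamma(q)-\Gamma(q')\|_F\le\beta\|q-q'\|_J,\qquad \tfrac{(t+1)(t+2)}4\,G(v_t)\le\Psi_t(w_t).\tag{2}$$

**Definition 1.** *A DM weight vector is either a minimizer of $\|M(q)\|$ over $\mathcal Q$, or an iterate $v_t$, for any $p$, with $t\ge200\beta\nu^2$.*

To reach relative accuracy $\epsilon$, Theorem 7 of [4] takes $p<2(1+\epsilon)(\log r)/\epsilon$ and $t=4\sqrt{(1+\epsilon)r\log r}/\epsilon$, where $r=m+n$ here. For every $\epsilon\le1$ this gives $t/\beta\ge\sqrt{r/(2\log r)}$. By Lemma 1, that iterate is a DM weight vector whenever $L$ is polylogarithmic in $m$ and $m$ is large. This covers the worst-case example of Section 4.1 and both examples of Section 4.2.

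## 3 Theoretical Analysis

### 3.1 Optimality certificates

We first show that both kinds of DM weights are supported on the zeros of an entire function that is not too small.

**Proposition 1.** *Let $q$ be a DM weight vector. Then $\|M(q)\|\le\sqrt{2\nu}\,D$. Moreover, there is an entire function $\phi$, real on $\mathbb R^d$, such that*
$$\phi=0\text{ on }\operatorname{supp}q,\qquad \mathbb E_{\widehat P}[\phi]\ge D/3,\qquad|\phi(z)|\le2e^{4\gamma|\operatorname{Im}z|^2}.$$

*Proof.* To construct $\phi$, it suffices to find a symmetric $W$ with $\|W\|\le1$ and $\langle W,M(q)\rangle\ge D/3$, such that $q$ minimizes $\langle W,M(\cdot)\rangle$ over $\mathcal Q$. Indeed, $g(x)=\langle\Phi(x),W\Phi(x)\rangle$ then takes a constant value $g_0\in[-1,1]$ on $\operatorname{supp}q$. The function $\phi=g-g_0$ satisfies $\mathbb E_{\widehat P}[\phi]=\langle W,M(q)\rangle$. Diagonalizing $W$ and applying Lemma 1(1) gives the growth bound.

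For an exact minimizer, the first-order condition provides such a $W$ as a subgradient of the spectral norm at $M(q)$.

Now let $q=v_t$. Let $z$ minimize $G$ over $\mathcal Q$, and put $a=\|M(z)\|_{(2p)}$. Then $D\le a\le\sqrt\nu D$. Since $M(u_0)$ is the Frobenius projection of $0$ onto $M(\mathcal Q)$, we have $\|z-u_0\|_J^2\le\|M(z)\|_F^2\le\nu a^2$. The second inequality in (2), the strong convexity of $\Psi_j$ and the convexity of $G$ give, for all $j$,
$$\tfrac{(j+1)(j+2)}4\big(G(v_j)-G(z)\big)+\tfrac\beta2\|w_j-z\|_J^2\le\tfrac\beta2\nu a^2.$$
Hence $G(w_j)\le\frac12\|M(w_j)\|_F^2\le2\nu a^2$. Also, $b=\|M(v_t)\|_{(2p)}$ satisfies $a\le b\le\sqrt2a$, which proves the first claim. By convexity, and since $t\ge\beta$,
$$G(u_t)-G(z)\le\frac{4\nu a^2}{t+2}+\frac{2\beta\nu a^2}{t(t+1)}\le\frac{6\nu a^2}t.$$
The Lipschitz bound in (2) and the definition of $v_t$ give $G(u_t)-G(v_t)\ge\frac\beta2\|v_t-u_t\|_J^2$. Therefore
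$$2\beta\|v_t-u_t\|_J\le2a\sqrt{12\beta\nu/t}\le b/(2\sqrt\nu).$$

Let $W_0=\Gamma(u_t)+\beta(M(v_t)-M(u_t))$. The first-order condition for $v_t$ says that it minimizes $\langle W_0,M(\cdot)\rangle$. By (2) and the last display, $\|W_0-\Gamma(v_t)\|_F\le b/(2\sqrt\nu)$. In addition,
$$\langle\Gamma(v_t),M(v_t)\rangle=b^2,\qquad\|\Gamma(v_t)\|\le b,\qquad\|M(v_t)\|_F\le\sqrt\nu\, b.$$
Thus $\langle W_0,M(v_t)\rangle\ge b^2/2$ and $\|W_0\|\le3b/2$. Take $W=2W_0/(3b)$. $\square$

### 3.2 Size of the support

**Theorem 1 (Support bound).** *Fix $R\ge1$ and assume that $Q$ has a bounded density. With probability at least $1-1/m$ over the source sample, whenever all $m+n$ points lie in $RI$, every DM weight vector satisfies*
$$|\operatorname{supp}q|\le C(L\log m)^d.$$
*If $d=1$, then $|\operatorname{supp}q|\le CL/\log(2\sqrt L/R)$ for every sample in $[-R,R]$.*

The proof is in Appendix A. The theorem shows that DM can use polynomially many labels only if the minimal discrepancy is extremely small.

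### 3.3 Guarantees and lower bounds for kernel ridge regression

We now make the following assumption and take $R=1$.

**(A)** $P$ and $Q$ are supported in $I$, the density of $Q$ and the ratio $dP/dQ$ are bounded by a constant $B$, $f\ne0$, and $n\ge m^2$.

**Theorem 2 (Learning rate of DM).** *Assume (A). With probability tending to one as $m\to\infty$, we have $D\le m^{-2/5}$, and every DM weight vector satisfies*
$$\frac c{(L\log^2L)^d}\le\sum_iq_i^2\le\max_iq_i\le C\Big(\frac{\log L}L\Big)^d\tag{3}$$
*and*
$$\frac c{(L\log^2L)^d}\le\inf_{\lambda>0}\mathcal R(q,\lambda)\le C\Big(\frac{\log^2L}L\Big)^d.\tag{4}$$

The proof is in Appendix B. The theorem applies to every pair of distributions and every labeling function satisfying (A). It says that DM behaves as if it had $(\log1/D)^{d+o(1)}$ labeled points.

This is consistent with Theorem 3 of [4]. With noisy labels, the weighted feature discrepancy in that theorem involves the sum $\sum_iq_i\xi_i\Phi(x_i)$. Its expected squared norm is $\sigma^2\sum_iq_i^2$, which is large by (3).

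## 4 Worst-Case Rate and Examples

To apply these results we need lower bounds on $D$. A small amount of target mass beyond the source sample is enough.

**Lemma 2.** *Let all points lie in $RI$. Let $\theta\in\mathbb R^d$ with $\|\theta\|_1=1$, and put $b=\max_i\theta\cdot x_i$. Suppose that $\widehat P(\theta\cdot x\ge b+\delta)\ge1/N$, where $\delta>0$ and $N\ge2$. Then $L\le Ck\log k$ for $k=\lceil C(R^2+\log N)\sqrt{R/\delta}\,\rceil$.*

*Proof.* Note that $\delta\le2R$ and $R\le b+2R\le3R$. Let
$$h(x)=e^{-\gamma|x|^2}\,T_k\Big(1+\frac{2(\theta\cdot x-b)}{b+2R}\Big).$$
Then $|h|\le1$ on the source sample. Since $T_k(1+y)\ge\frac12(1+\sqrt{2y})^k$ for $y\ge0$, our choice of $k$ gives $h^2\ge2N$ at the target points with $\theta\cdot x\ge b+\delta$. So $\langle h,M(q)h\rangle\ge1$ for all $q\in\mathcal Q$, and $D\ge\|h\|_K^{-2}$.

On $I$, the argument of $T_k$ has modulus at most $5$, so the polynomial factor is at most $10^k$. Lemma 1(2) and $R^2\le Ck$ finish the proof. $\square$

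### 4.1 Worst-case rate

**Theorem 3 (Worst-case rate).** *Assume (A). Items 1–3 hold with probability tending to one, for every DM weight vector $q$.*

1. *For every pair $P,Q$, we have $\inf_\lambda\mathcal R(q,\lambda)\le C(\log m)^{-d}(\log\log m)^{2d}$.*
2. *There is a fixed distribution $P=Q$ for which $\inf_\lambda\mathcal R(q,\lambda)\ge c(\log m)^{-d}(\log\log m)^{-4d}$.*
3. *If $P=Q$ is uniform on $I$, then $\inf_\lambda\mathcal R(q,\lambda)\ge m^{-1/2-o(1)}$.*

*In contrast, the uniform weights $\widehat Q$ satisfy $\mathbb E\,\mathcal R(\widehat Q,1/m)\le C(\log m)^d/m$ for every pair $P,Q$.*

*Proof.* Item 1 follows from (4) and $L\ge\frac25\log m$.

For item 2, let the coordinates be independent. All but the first are uniform on $[-1,1]$, and the first satisfies
$$\Pr[x^{(1)}\ge1-y]=\exp\big(\sqrt e-e^{1/y}\big),\qquad0<y\le2.$$
The density is bounded. This tail equals $m^{-a}$ at $y_a=1/\log(a\log m+\sqrt e)$. With probability tending to one, no source point has $x^{(1)}\ge1-y_{5/4}$, while $\widehat P(x^{(1)}\ge1-y_{3/2})\ge m^{-3/2}/2$. Lemma 2 applies with $\delta=y_{5/4}-y_{3/2}\ge c(\log\log m)^{-2}$. It gives
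$$L\le C\log m\,(\log\log m)^2,\tag{5}$$
and (4) yields the claim.

For item 3, take $\theta=(1/d,\dots,1/d)$ and $\delta=(m\log m)^{-1/d}$. For small $y$, the probability of $\theta\cdot x\ge1-y$ is a constant times $y^d$. So, with probability tending to one, no source point has $\theta\cdot x\ge1-2\delta$, while $\widehat P(\theta\cdot x\ge1-\delta)\ge c/(m\log m)$. Lemma 2 gives $L\le m^{1/(2d)+o(1)}$, and we apply (4).

Finally, Theorem 1 of Mourtada and Rosasco [13], with $\lambda=1/m$, states that
$$\mathbb E\|h_{\widehat Q,\lambda}-f\|_Q^2\le\frac{4\|f\|_K^2+2\sigma^2\operatorname{Tr}[\Sigma_Q(\Sigma_Q+\lambda)^{-1}]}m.$$
Apply Lemma 1(4) and $\|\cdot\|_P^2\le B\|\cdot\|_Q^2$. $\square$

### 4.2 Gaussian inputs and sample bias correction

The next bounds hold whatever algorithm is used in the second stage, and they allow $n=m$.

**Corollary 1.** *Consider any rule that computes a DM weight vector $q$ from the inputs, and then produces $h$ from the inputs and the labels on $\operatorname{supp}q$. The following hold for large $m$.*

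1. *If $P=Q$ is the standard Gaussian on $\mathbb R^d$ and $m\le n\le m^a$ for a fixed $a$, then $\sup_{\|f\|_K\le1}\mathbb E\|h-f\|_P^2\ge c(\log m)^{-3d}$.*
2. *If $d=1$, $Q$ is uniform on $[-1,0]$, $P$ is uniform on $[-1,1]$, and $n\ge m$, then $|\operatorname{supp}q|\le C$ with probability tending to one. For some fixed $f\in\mathbb H$, the error $\mathbb E\|h-f\|_P^2$ does not tend to zero.*

*Proof.* Suppose that $|\operatorname{supp}q|\le s$ with probability at least $1/3$, for a deterministic $s\ge1$. Consider the two functions $f_\pm=\pm s^{-1/2}e_0$. On that event, the two laws of the observed labels have relative entropy at most $2/\sigma^2$. Any test between them therefore errs with average probability at least $e^{-2/\sigma^2}/4$. Since $\|f_+-f_-\|_P^2\ge c/s$, one of the two expected errors is at least $c/s$.

For item 1, all points lie in $RI$ with probability tending to one, for $R=C\sqrt{\log m}$. Order the $m+n$ points by their first coordinate. The largest is a target point with probability at least $1/2$. Given the second largest value, the largest is a Gaussian conditioned to exceed it. The Gaussian hazard rate at $y$ is at most $|y|+1$, so their gap exceeds $1/\log m$ with probability tending to one. Lemma 2 with $N=n$ then gives $L\le C\log^2m$, and Theorem 1 gives $s=C(\log m)^{3d}$.

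For item 2, $\widehat P(x\ge1/2)\ge1/8$ with probability tending to one. Lemma 2 gives $L\le C$, and the one-dimensional bound of Theorem 1 gives $s=C$. The functions $f_\pm$ then do not depend on $m$. $\square$

The problem in item 2 is learnable, since unweighted KRR with $\lambda=m^{-1/4}$ converges to $f$ in $\mathbb H$. Its variance in that norm is at most $\sigma^2/(m\lambda^2)$. Its bias is within $\|\Sigma_{\widehat Q}-\Sigma_Q\|\,\|f\|_K/\lambda=O_P(m^{-1/4})$ of $\lambda(\Sigma_Q+\lambda)^{-1}f$. The latter tends to zero because $\Sigma_Q$ is injective, by analyticity.

### 4.3 Noise-free labels

Without noise, the guarantees of [4] are polynomial in the discrepancy. In dimension one, no sample admits a bound on the error of DM that beats every power of $D$.

**Proposition 2.** *Let $d=1$ and $\sigma=0$. Let all points lie in $[-1,1]$, and let $P$ have a bounded density on $[-1,1]$. For every DM weight vector $q$ there is an $f$ with $\|f\|_K=1$ such that*
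$$\|h_{q,\lambda}-f\|_P^2\ge(D/e)^C\quad\text{for all }\lambda>0.$$
*In contrast, for large $m$ and every $f$ with $\|f\|_K\le1$, the limit of $h_{\widehat Q,\lambda}$ as $\lambda\to0$ is within $e^{-cm\log m}$ of $f$ on $[-1,1]$.*

*Proof.* By Theorem 1, $s=|\operatorname{supp}q|$ satisfies $s\log(s+1)\le CL$. Let $f_0(x)=e^{-\gamma x^2}\prod_{q_i>0}(x-x_i)$. Lemma 1(2) gives $\|f_0\|_K\le e^{CL}$, and $\log\|f_0\|_P\ge\mathbb E_P\log|f_0|\ge-Cs$. For $f=f_0/\|f_0\|_K$, all labels on the support vanish, so $h_{q,\lambda}=0$.

The unweighted limit is the minimum-norm interpolant. Its error $g$ has $\|g\|_K\le1$ and has $m$ zeros in $[-1,1]$. Apply Jensen's formula on the disc of radius $\sqrt m$ about $x\in[-1,1]$. With Lemma 1(1), this gives $\log|g(x)|\le2\gamma m-m\log(\sqrt m/2)$. $\square$

## 5 Conclusion

We showed that, under (A), the risk of DM with a Gaussian kernel is $(\log1/D)^{-d+o(1)}$, and that its worst-case rate is $(\log m)^{-d+o(1)}$. A polynomial rate under label noise therefore requires a change to the algorithm. One sufficient change is the constraint $q_i\le2B/m$, a cap like the one used in kernel mean matching [8]. The importance weights of Appendix B satisfy it with probability tending to one. Inequality (B.2) then gives the constrained minimizer a risk of $O(m^{-2/5})$.

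Our results concern a fixed dimension and a fixed kernel width. They do not cover iterates earlier than those of Definition 1, and in particular not the short runs used in the experiments of [4]. Whether early stopping can restore a polynomial rate remains open.

## Appendix

## A Proof of Theorem 1

We show that the zeros of the certificate lie in a polynomial sublevel set of very small measure, and that no such set contains many sample points.

Let $\mathbb D(\rho)$ be the closed polydisc of radius $\rho$ about $0$ in $\mathbb C^d$. For $A\ge1$, let $\mathcal F_A$ be the set of functions $\psi$ that are holomorphic near $\mathbb D(20)$, real at real points, and satisfy
$$\max_I|\psi|=1,\qquad\max_{\mathbb D(20)}|\psi|\le e^A.$$
Let $\mathcal G_k$ be the partition of $I$ into $k^d$ equal cubes, which we call cells. The first part of the next lemma is a Remez-type inequality of a known kind [2]. We include a proof.

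**Lemma 3.** *Let $\psi\in\mathcal F_A$.*

1. *For all $\tau$, $\operatorname{vol}\{x\in I:|\psi(x)|\le e^{-\tau}\}\le Ce^{-\tau/(2A)}$.*
2. *The Taylor polynomial of $\psi$ of total degree $\ell$ is within $e^A2^{-\ell}$ of $\psi$ on $\mathbb D(10)$.*

*Proof.* Choose $a\in I$ with $|\psi(a)|=1$. For $b\in I$, let $F(\zeta)=\psi(a+\zeta(b-a))$, so that $|F|\le e^A$ for $|\zeta|\le9$. By Jensen's formula, $F$ has at most $A$ zeros $\zeta_j$ in $|\zeta|\le3$. Write $F=U\prod_j\frac{\zeta-\zeta_j}3$.

Then $|U(0)|\ge1$, and $|U|\le e^A$ for $|\zeta|\le9$ by the maximum principle. Harnack's inequality for $A-\log|U|$ on $|\zeta|<3$ gives $|U|\ge e^{-A}$ on $[0,1]$. By the weighted AM–GM inequality, on $[0,1]$,
$$|F(\zeta)|^{-1/(2A)}\le\sqrt e\,\Big(1+\frac1A\sum_j\Big|\frac{\zeta-\zeta_j}3\Big|^{-1/2}\Big).$$
The integral of the right side over $[0,1]$ is bounded by an absolute constant. Polar coordinates about $a$ give $\int_I|\psi|^{-1/(2A)}\le C$, and Markov's inequality gives item 1.

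By Cauchy's estimate, the homogeneous part of $\psi$ of degree $j$ is at most $e^A2^{-j}$ on $\mathbb D(10)$. Summing over $j>\ell$ gives item 2. $\square$

**Lemma 4.** *For any distribution $Q$, the following holds with probability at least $1-1/m$, for all $A,\tau,k\ge1$, all $\psi\in\mathcal F_A$, and all unions $E$ of cells of $\mathcal G_k$. If $Q\{x\in E:|\psi(x)|\le e^{-\tau}\}\le m^{-2}$, then $\psi$ vanishes at no more than $C(A+\tau+k)^d$ source points in $E$.*

*Proof.* Call a set $Z$ *$\ell$-thin* if $Q(Z)\le m^{-2}$ and $Z=\{x\in E:|\pi(x)|\le1\}$, where $\pi$ is a real polynomial of degree at most $\ell$ and $E$ is a union of cells of some $\mathcal G_k$ with $k\le\ell$.

For $\ell=\lceil2(A+\tau+1)\rceil+k$, the Taylor polynomial $\pi$ of $\psi$ has error at most $e^{-\tau}/2$. So the zeros of $\psi$ in $E$ lie in the $\ell$-thin set $\{x\in E:|\pi(x)|\le e^{-\tau}/2\}$. It is therefore enough to show, for each $\ell\le m$, that with probability at least $1-m^{-2}$ no $\ell$-thin set contains $C\ell^d$ source points. For $\ell>m$ there is nothing to prove.

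We use a large ghost sample, as in [9]. By Sauer's lemma, the number of traces of $\ell$-thin sets on $m+m^2$ points is at most
$$\ell\,2^{\ell^d}(m^2+m+1)^{2(\ell+1)^d}\le m^{C_1\ell^d}.$$
Draw $m^2$ more points from $Q$. If an $\ell$-thin set contains at least $N$ source points, it avoids all the new points with probability at least $(1-m^{-2})^{m^2}\ge1/4$. Under a random permutation of all the points, a fixed trace of size at least $N$ falls within the first $m$ positions with probability at most $m^{-N}$. The failure probability is thus at most $4m^{C_1\ell^d-N}$. Take $N=(C_1+4)\ell^d$. $\square$

*Proof of Theorem 1.* Let $\phi$ be given by Proposition 1, and let $a$ maximize $|\phi|$ on $RI$. Then $|\phi(a)|\ge D/3$.

If $d=1$, the support lies within distance $2R$ of $a$. Jensen's formula on the disc of radius $4\sqrt L$ about $a$ gives
$$|\operatorname{supp}q|\,\log(2\sqrt L/R)\le\log(6/D)+64\gamma L\le CL.$$

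For general $d$, we may assume $L\le m$, since otherwise the bound is trivial. The function $\psi(x)=\phi(Rx)/|\phi(a)|$ belongs to $\mathcal F_A$ with $A=CL$. The law of $x_1/R$ has density at most $CR^d\le Cm^{d/2}$. By Lemma 3, it gives mass at most $m^{-2}$ to $\{x\in I:|\psi(x)|\le e^{-\tau}\}$ for $\tau=CL\log m$. Apply Lemma 4 to that law, with $k=1$ and $E=I$. $\square$

## B Proof of Theorem 2

Theorem 1 loses a factor $(\log m)^d$ because the certificate may vanish to high order in some places. We first show, in the spirit of [6], that it does so on few cells. We then show that these cells carry little weight, and finally convert the bounds on the weights into bounds on the risk.

**Lemma 5.** *Let $\psi\in\mathcal F_A$, $\eta\in(0,1)$ and $k\ge100$. There is a union $E$ of cells of $\mathcal G_k$ with $\operatorname{vol}(I\setminus E)\le\eta$ such that, for all $\tau$,*
$$\operatorname{vol}\{x\in E:|\psi(x)|\le e^{-C_\eta A-\tau}\}\le Ce^{-\tau/\kappa},\qquad\kappa=C_\eta\Big(1+\frac{A\log k}k\Big).$$

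*Proof.* By Lemma 3, there is $\tau_0=C_\eta A$ such that $\{x\in I:|\psi|<e^{-\tau_0}\}$ has volume at most $\eta/2$. There is also a nonzero polynomial $\pi$ of degree $\ell\le C_\eta A$ within $e^{-\tau_0}/2$ of $\psi$ on $\mathbb D(10)$. Let
$$V_x(w)=\log^+\Big|\frac{\pi(x+w)}{\pi(x)}\Big|,\qquad N(x)=\max_{w\in\mathbb D(21/k)}V_x(w).$$
The function $V_x$ is nonnegative and plurisubharmonic. So $N(x)$ is at most $4^d$ times the mean of $V_x$ over $\mathbb D(42/k)$.

Fix $w\in\mathbb D(42/k)$ and pass from $x$ to $x+w$ one coordinate at a time. In step $j$, freeze the other coordinates and factor the resulting polynomial in the $j$th variable $y$. That step contributes at most $\sum_\zeta\log(1+|w_j|/|y-\zeta|)$, where the sum is over at most $\ell$ roots. Each term has integral at most $C(\log k)/k$ over $y\in[-1,1]$. Hence
$$\int_IN(x)\,dx\le C\ell(\log k)/k.$$
It follows that $N\le\kappa_0:=C_\eta A(\log k)/k$ outside a set of volume $\eta/2$.

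Let $E$ be the union of the cells that contain a point $x$ with $N(x)\le\kappa_0$ and $|\psi(x)|\ge e^{-\tau_0}$. Then $\operatorname{vol}(I\setminus E)\le\eta$. If such a cell has center $a$, then for $w\in\mathbb D(20)$,
$$|\psi(a+w/k)|\le e^{\kappa_0}|\pi(x)|+e^{-\tau_0}/2\le2e^{\kappa_0}|\psi(x)|.$$
The maximum of $|\psi(a+\cdot/k)|$ on $I$ is at least $|\psi(x)|\ge e^{-\tau_0}$. After division by this maximum, $\psi(a+\cdot/k)$ belongs to $\mathcal F_{\kappa_0+1}$. Apply Lemma 3(1) in each cell of $E$ and sum. $\square$

*Proof of Theorem 2.* We take $m$ large throughout.

**Step 1: a good event.** With probability tending to one, the conclusions of Lemma 4 and Theorem 1 hold, together with the following.

- (E1) $\|\Sigma_{\widehat P}-\Sigma_P\|\le(\log\log m)/m$.
- (E2) $D\le m^{-2/5}$.
- (E3) For each $k$ with $k^d\le m^{3/2}$, every cell of $\mathcal G_k$ has $\widehat P$-mass at most $Ck^{-d}$.

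Indeed, (E1) follows from $\mathbb E\|\Sigma_{\widehat P}-\Sigma_P\|_F^2\le1/n\le m^{-2}$. For (E2), let $\omega=dP/dQ$. The averages $\frac1m\sum_i\omega(x_i)\Phi(x_i)\otimes\Phi(x_i)$ and $\frac1m\sum_i\omega(x_i)$ estimate $\Sigma_P$ and $1$ with mean squared error at most $B^2/m$. So the normalized importance weights $q^0_i\propto\omega(x_i)$ satisfy $\|M(q^0)\|\le m^{-2/5}$ with probability tending to one. For (E3), $P$ has a bounded density and $nk^{-d}\ge\sqrt m$. Apply Chernoff's bound and a union bound over at most $m^3$ cells.

Fix a DM weight vector $q$. By (E2), $L\ge\frac25\log m$. By Proposition 1 and Lemma 1(3), $\|M(q)\|\le e^{-0.9L}$. Hence
$$\Delta:=\|\Sigma_P-\Sigma_q\|\le e^{-0.9L}+(\log\log m)/m\le m^{-1/3}.$$

**Step 2: no cell is heavy.** Let $k_0=\lfloor c_0L/\log L\rfloor$ for a small constant $c_0$. Consider $2\le k\le k_0$ with $k^d\le m^{3/2}$, and a cell of $\mathcal G_k$ with center $a$. Put
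$$\pi(y)=\frac{T_{2k+1}(y/4)}{(2k+1)y/4},\qquad h(x)=e^{-\gamma|x|^2}\prod_{j=1}^d\pi(x^{(j)}-a^{(j)}).$$
We have $|T_{2k+1}(y)|=|\sin((2k+1)\arcsin y)|$ on $[-1,1]$. This gives $|\pi(y)|\ge1/2$ for $|y|\le1/k$, and $|\pi(y)|\le\min(1,2/(k|y|))$ for $|y|\le2$.

Summing over cells with (E3) gives $\|h\|_{\widehat P}^2\le Ck^{-d}$. Lemma 1(2) gives $\|h\|_K^2\le e^{L/2}$ if $c_0$ is small enough. Therefore
$$c\,q(\text{cell})\le\|h\|_q^2\le Ck^{-d}+e^{-0.4L}\le Ck^{-d}.$$
Some point has weight at least $1/m$, so this forces $k^d\le Cm$. In particular $k_0^d\le m^{3/2}$, since otherwise $k=\lfloor m^{3/(2d)}\rfloor$ would give a contradiction. Thus every cell of $\mathcal G_{k_0}$ has $q$-mass at most $Ck_0^{-d}$. This proves the upper bound in (3).

**Step 3: half of the weight lies on few points.** Let $\psi\in\mathcal F_{CL}$ be the normalized certificate from the proof of Theorem 1. Apply Lemma 5 with $k=k_0$, so that $\kappa\le C\log^2L$. By Step 2, $q(I\setminus E)\le C\eta\le1/2$ for a small constant $\eta$.

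Since $Q$ has a bounded density, Lemma 5 gives $Q\{x\in E:|\psi(x)|\le e^{-\tau}\}\le m^{-2}$ for
$$\tau=C(L+\kappa\log m)\le CL\log^2L.$$
By Lemma 4, $E$ contains at most $C(L\log^2L)^d$ points of $\operatorname{supp}q$. They carry weight at least $1/2$, so the Cauchy–Schwarz inequality proves the lower bound in (3).

**Step 4: upper bound on the risk.** For $g\in\mathbb H$, the function $g-Sg=\lambda(\Sigma_q+\lambda)^{-1}g$ satisfies $\|g-Sg\|_q^2\le\lambda\|g\|_K^2$ and $\|g-Sg\|_K\le\|g\|_K$. Hence
$$\|g-Sg\|_P^2\le(\lambda+\Delta)\|g\|_K^2.\tag{B.1}$$
If $\Delta\le\lambda\le1/2$, then $\Sigma_P\preceq\Sigma_q+\lambda$. This gives
$$\sum_i\|\chi_i\|_P^2\le\big(\max_iq_i\big)\operatorname{Tr}[\Sigma_q(\Sigma_q+\lambda)^{-1}].$$
By (1) and Lemma 1(4), we obtain a bound valid for any weights in $\mathcal Q$:
$$\mathcal R(q,\lambda)\le2\lambda\|f\|_K^2+C\sigma^2\big(\max_iq_i\big)\log^d(1/\lambda).\tag{B.2}$$
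Take $\lambda=\Delta+L^{-d}$. Since $(\log\log m)/m\le C(\log L)\max_iq_i$, the upper bound in (4) follows from (3).

**Step 5: lower bound on the risk.** As $f$ is nonzero and analytic, $\|f\|_P>0$. Let $\lambda_0=2\|f\|_K/\|f\|_P$. We distinguish three ranges of $\lambda$.

*Case $\lambda\ge\lambda_0$.* Here $\|Sf\|_P\le\|Sf\|_K\le\|f\|_K/\lambda\le\|f\|_P/2$. The first term of (1) is at least $\|f\|_P^2/4$.

*Case $m^{-1/8}\le\lambda<\lambda_0$.* We have $\|\chi_i\|_K\le q_i/\lambda$. Since $\|\Sigma_q\|\le1$,
$$\|\chi_i\|_q^2\ge\frac{q_i^2\langle\Phi(x_i),\Sigma_q\Phi(x_i)\rangle}{(1+\lambda_0)^2}\ge\frac{q_i^2\,e^{-8\gamma d}}{(1+\lambda_0)^2}.$$
As $\Delta/\lambda^2\le m^{-1/12}$, it follows that $\|\chi_i\|_P^2\ge\|\chi_i\|_q^2-\Delta\|\chi_i\|_K^2\ge cq_i^2$. Now (1) and (3) give the claim.

*Case $\lambda<m^{-1/8}$.* Let $k=\lfloor c_1\log m/\log\log m\rfloor$. For $\alpha\in\{1,\dots,k\}^d$, put
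$$g_\alpha(x)=e^{-\gamma|x|^2}\prod_jT_{\alpha_j}(x^{(j)}).$$
For small $c_1$, Lemma 1(2) gives $\|g_\alpha\|_K\le m^{1/32}$. So (B.1) gives $\|g_\alpha-Sg_\alpha\|_P^2\le2m^{-1/16}$.

For each $j\ge1$, the set $\{y\in[-1,1]:|T_j(y)|\le\delta\}$ has length at most $4\delta$. Since $P$ has a bounded density, $\|g_\alpha\|_P\ge c$, and therefore $\langle Sg_\alpha,g_\alpha\rangle_P\ge c$.

Moreover, $P$ is at most a constant times the product arcsine distribution, for which the Chebyshev products are orthogonal. Thus $\|\sum_\alpha b_\alpha g_\alpha\|_P^2\le C\sum_\alpha b_\alpha^2$ for all coefficients $b_\alpha$. With $s=|\operatorname{supp}q|$ and $|g_\alpha|\le1$ on $I$, we get
$$ck^d\le\sum_\alpha\langle Sg_\alpha,g_\alpha\rangle_P=\sum_{i:\,q_i>0}\Big\langle\chi_i,\sum_\alpha g_\alpha(x_i)g_\alpha\Big\rangle_P\le C\Big(k^ds\sum_i\|\chi_i\|_P^2\Big)^{1/2}.$$
By Theorem 1,
$$\sum_i\|\chi_i\|_P^2\ge\frac{ck^d}s\ge\frac c{(L\log\log m)^d}\ge\frac c{(L\log L)^d}.$$
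In view of (1), the lower bound in (4) holds in this case as well. $\square$
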